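# A Cube-Root Limit on Histogram Filtering in Byzantine-Robust Federated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Rob-FCP and PRISM-FCP protect federated conformal calibration by comparing histograms of the clients' scores. Their filters are *order-blind*: relabeling the bins does not change which clients are kept. We determine how much coverage this costs. Consider $K$ clients with $N$ scores each, $B=\epsilon K$ of them Byzantine, $H$ equal-width bins, and a common benign score law with density at most 2. For $\epsilon\le0.4$ and $N$ above an explicit threshold, the best worst-case marginal undercoverage over all order-blind filters and all $H$ has order $\epsilon(BN)^{-1/3}$. A filter that uses the bin order converges as $N^{-1/2}$. The lower bound comes from an attack that sorts honest-looking histograms and that no order-blind test can detect. Filters that rank clients by a monotone function of pairwise distances are limited to the larger order $\epsilon N^{-1/3}$. The farthest-neighbor filter of PRISM-FCP attains this order for $\epsilon$ bounded below $1/3$, and is inconsistent for $1/3<\epsilon<1/2$. Finally, we extend the cube-root lower bound to all permutation-equivariant aggregators, up to a logarithmic factor and on average over coverage levels. All lower bounds hold for a perfectly trained predictor.

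## I. Introduction

Federated conformal prediction (FCP) [1] builds prediction sets from a quantile of nonconformity scores held by many clients. Byzantine clients can move this quantile by misreporting their scores. Rob-FCP [2] responds by summarizing each client's scores in a histogram and discarding the clients that lie far from their nearest neighbors. PRISM-FCP, due to Lari, Arablouei, and Werner [3], ranks clients by their *farthest* neighbors and combines this filter with partial model sharing during training.

The existing guarantees for these filters are upper bounds. The coverage bound in [2, Thm. 1] has a penalty of order at least $H/\sqrt N$. In [3, Thm. 3], filtering is shown to be exact if the Byzantine histograms form one cluster sufficiently far from the benign histograms. The required distance grows with $H$ and with the training error. The experiments in [3], on the other hand, detect more attackers as $H$ increases. It is therefore natural to ask how much could be gained from finer bins, a better distance, or better training.

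The closest statistical results concern learning from untrusted batches. Qiao and Valiant [4] proved that every estimator incurs error $\Omega(\epsilon/\sqrt N)$. Jain and Orlitsky [5] attained Kolmogorov error $O(\epsilon\sqrt{\log(1/\epsilon)/N})$ given enough batches. Dubey, Guha, and Huo [6] obtained finite-sample coverage in a different model, where all clients score the same examples. To our knowledge, no lower bound beyond that of [4] was known for the coverage of histogram filters.

In this paper, we show that these filters cannot reach the square-root rate. A quantile depends on the order of the bins, and the filters ignore that order. With coarse bins, an attacker moves scores within a bin. With fine bins, it draws honest-looking counts and assigns the largest counts to the lowest bins. No choice of $H$ prevents both attacks. Under the assumptions in Section II, our contributions are as follows.

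- *A sharp limit for order-blind filters:* For $\epsilon\le0.4$ and sufficiently large $N$, we determine the minimax undercoverage up to constants for every $H$. Its minimum over $H$ has order $\epsilon(BN)^{-1/3}$ (Theorems 1 and 2, Corollary 1).
- *The rate and breakdown point of the PRISM-FCP filter:* For large $N$, monotone distance scores are limited to order $\epsilon N^{-1/3}$. The farthest-neighbor score attains this order below a Byzantine fraction of one third and fails above it (Theorems 3 and 4, Corollary 2).
- *A limit beyond filtering:* If $BN\ge\log^2(KN)$, every permutation-equivariant aggregator has worst-case level-averaged undercoverage $\Omega\big(\epsilon(BN\log(KN))^{-1/3}\big)$, whatever $H$ is (Theorem 5).

Several ideas come from earlier work. Hiding an attack in high-dimensional noise goes back to [8], and worst-case configurations for Multi-Krum [7] are studied in [9]. Lower bounds from invariance appear in [11] for rotations of the features and in [10] for permutations of the clients between rounds. Our matching filter uses the resilience principle of [12]. Theorem 5 uses the fingerprinting identity from differential privacy [13], [14].

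*Mathematical Notations:* We write $\Delta^H$ for the probability simplex in $\mathbb R^H$ and $\bar{\mathbf v}_{\mathcal T}$ for the average of $\mathbf v_k$ over $k\in\mathcal T$. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The relation $\asymp$ hides constants that depend only on the coverage level.

## II. Preliminaries

### A. System Model

The clients are split into a benign set $\mathcal B$ and an unknown Byzantine set $\mathcal S$ of known size $B$, where $1\le B<K/2$. Let $K_b=K-B$ and $\epsilon=B/K$. Each client submits $N$ scores in $[0,1]$, with empirical distribution function (CDF) $\hat F_k$ and normalized histogram $\mathbf v_k\in\Delta^H$. We assume the following.

**A1:** The bins are $I_h=[(h-1)/H,\,h/H)$, with the last bin closed.

**A2:** The benign scores are IID from an unknown CDF $F$ with density at most 2. Its bin masses $\mathbf p$ thus satisfy $p_h\le2/H$.

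**A3:** Byzantine scores are arbitrary and may depend on the benign scores. Every submitted histogram is the histogram of the submitted scores.

*Remark 1 (Relation to PRISM-FCP):* Assumption A3 favors the server, since otherwise an attacker could pair an honest histogram with an arbitrary score summary. Every $F$ allowed by A2 arises in the regression model of [3] with zero training error: take symmetric noise whose absolute value has law $F$. Better training therefore cannot remove the lower bounds below. None of our attacks looks at the benign scores.

### B. Histogram Filters

A *filter* is a possibly randomized map from $(\mathbf v_1,\dots,\mathbf v_K)$ to weights $\boldsymbol\lambda\in\Delta^K$. At level $\tau=1-\alpha\in(0,1)$, the server computes
$$
\hat F=\sum_k\lambda_k\hat F_k,\qquad \hat q_\tau=\min\{t\in[0,1]:\hat F(t)\ge\tau\}.
$$
The total Byzantine weight is $\Lambda=\sum_{k\in\mathcal S}\lambda_k$. We distinguish three classes of filters.

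- A filter is *order-blind* if the law of $\boldsymbol\lambda$ is unchanged when the same permutation of the bins is applied to all histograms.
- A *selection filter* gives equal weights to a set of at least $K_b$ clients.
- A *distance-score filter* discards the $B$ clients with the largest scores $m_k=\Psi\big((d(\mathbf v_k,\mathbf v_l))_{l\ne k}\big)$, breaking ties uniformly at random, and weights the rest equally. Here $\Psi$ is symmetric and nondecreasing in each argument. The dissimilarity $d\ge0$ satisfies $d(\mathbf v,\mathbf v)=0$ and is invariant under a common permutation of the bins.

Distance-score filters are order-blind selection filters. They include the Rob-FCP filter with any $\ell_p$ distance and Multi-Krum with $K_b$ retained clients. They also include the *farthest-neighbor filter* of [3], in which $m_k$ is the sum of the $K_b-1$ largest Euclidean distances from $\mathbf v_k$. The median-absolute-deviation rule of [3] is order-blind, although it may discard more than $B$ clients.

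### C. Error Measures

The coverage of a fresh benign point, given the calibration data, is $F(\hat q_\tau)$. Define
$$
\mathcal U_\tau=\sup\big(\tau-\mathbb E\,F(\hat q_\tau)\big),\qquad
\mathcal E=\sup\,\mathbb E\|\hat F-F\|_\infty,
$$
where the suprema range over $F$, $\mathcal S$, and the Byzantine strategy. Since $F$ is continuous, $|F(\hat q_\tau)-\tau|\le\|\hat F-F\|_\infty$, and hence $\mathcal U_\tau\le\mathcal E$. We prove lower bounds for $\mathcal U_\tau$ and upper bounds for $\mathcal E$. A supremum dominates an average, so lower bounds may use a random $\mathcal S$ or a random $F$.

Our rates are expressed through
$$
\psi_H(n)=\max\Big\{\frac1H,\ \min\Big(1,\sqrt{\frac Hn}\Big)\Big\},\qquad
\Xi=\frac1{\sqrt{KN}}+\epsilon\sqrt{\frac{\log(3/\epsilon)}N},\qquad
\Xi'=\sqrt{\frac{\log(3K)}N}.
$$
For every $H$ we have $\psi_H(n)\ge n^{-1/3}$, and $H=\lceil n^{1/3}\rceil$ gives $\psi_H(n)\le\sqrt2\,n^{-1/3}$.

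## III. Byzantine Attacks on Order-Blind Filters

We use three attacks. In each, every Byzantine score is placed at the left edge of its bin.

- *Rounding attack:* Each Byzantine client draws $N$ scores from $F$ and rounds them down.
- *Sorting attack:* The law $F$ is uniform. The Byzantine clients draw honest samples and find a permutation of the bins that puts their pooled histogram in nonincreasing order. All of them apply this permutation.
- *Cloning attack:* The law $F$ is uniform. The attackers draw one honest sample of size $N$ and sort its histogram in nonincreasing order. All of them submit the result.

*Lemma 1 (Sorting is invisible):* Let $F$ be uniform. Let the Byzantine histograms $(\mathbf w_j)_{j\in\mathcal S}$ be independent of the benign ones, and let $\pi$ be a permutation of the bins determined by them. For an order-blind filter, the joint law of $(\mathcal S,(\mathbf w_j),\boldsymbol\lambda)$ is the same whether the attackers submit $\mathbf w_j$ or $\pi\mathbf w_j$.

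*Proof:* Condition on $\mathcal S$ and $(\mathbf w_j)$, so that $\pi$ is fixed. Applying $\pi^{-1}$ to all submitted histograms preserves the law of $\boldsymbol\lambda$. It turns $\pi\mathbf w_j$ into $\mathbf w_j$, and it preserves the joint law of the benign histograms because the bins are equiprobable. ∎

The same proof applies to any order-blind statistic. Under the sorting attack, every such statistic has exactly its attack-free law.

*Lemma 2 (Sorting shifts the CDF):* Let $H\ge2$, let $\mathbf y$ be the histogram of $n$ independent uniform scores, and put $V=\frac12\sum_h|y_h-1/H|$. Let $G$ be the CDF that places the $h$th largest entry of $\mathbf y$ at $(h-1)/H$. Then, for $t\in[0,1]$,
$$
G(t)\ge t+t(1-t)V,\qquad
\mathbb EV\ge\tfrac14\min\big(1,\sqrt{H/n}\big),\qquad
\operatorname{Var}V\le\tfrac1{2n}.
$$

*Proof:* Let $G_0\le G$ be the piecewise-linear CDF with the same bin masses. The function $G_0(t)-t$ is concave, vanishes at 0 and 1, and has maximum $V$. It is therefore at least $V\min(t,1-t)\ge Vt(1-t)$.

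For $Y\sim\mathrm{Bin}(n,p)$ with $n\ge2$ and $1/n\le p\le1-1/n$, we have $\mathbb E|Y-np|\ge\sqrt{np(1-p)/2}$ [15]. For $H\le n$ this gives $\mathbb EV\ge\frac12\sqrt{(H-1)/(2n)}\ge\frac14\sqrt{H/n}$. For $H>n$, only empty bins have mass below $1/H$, so $\mathbb EV=(1-1/H)^n\ge1/4$.

Changing one score changes $V$ by at most $1/n$. The Efron–Stein inequality [19] gives the variance bound. ∎

## IV. Theoretical Analysis

### A. Auxiliary Bounds

The empirical CDF $P_n$ of $n$ IID draws from any CDF $P$ satisfies $\mathbb P(\|P_n-P\|_\infty>x)\le2e^{-2nx^2}$ [16]. Integration and Jensen's inequality give
$$
\mathbb E\exp\big(n\|P_n-P\|_\infty^2\big)\le3,\qquad
\mathbb E\|P_n-P\|_\infty\le\sqrt{(\log3)/n}.\tag{1}
$$
A convex function of the sum of a vector-valued sample has no larger mean without replacement than with replacement [17, Prop. A.1.9]. Hence (1) also holds for sampling without replacement from a finite population with CDF $P$.

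*Lemma 3 (Sampling noise):* Let $Z_1,\dots,Z_K$ be random functions with $\mathbb E\exp(N\|Z_k\|_\infty^2)\le3$. The sets and weights below may depend on them.

(a) If $|\mathcal T|\le d\le K$, then $\mathbb E\sum_{k\in\mathcal T}\|Z_k\|_\infty\le d\sqrt{\log(3K/d)/N}$.

(b) For any weights $\boldsymbol\lambda\in\Delta^K$, we have $\mathbb E\|\sum_k\lambda_kZ_k\|_\infty\le\Xi'$.

(c) If also $\mathbb E\|\sum_kZ_k\|_\infty\le3\sqrt{K/N}$, and $\boldsymbol\lambda$ is uniform on at least $K_b$ clients, then $\mathbb E\|\sum_k\lambda_kZ_k\|_\infty\le6\Xi$.

*Proof:* Let $\zeta$ be the average of the $d$ largest norms. Two applications of Jensen's inequality give
$$
e^{N(\mathbb E\zeta)^2}\le\mathbb Ee^{N\zeta^2}\le\frac1d\sum_k\mathbb Ee^{N\|Z_k\|_\infty^2}\le\frac{3K}d,
$$
which proves (a). Part (b) follows from the case $d=1$. For (c), write the retained sum as the full sum minus at most $B$ terms, apply (a), and divide by $K_b\ge K/2$. ∎

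*Lemma 4 (From a CDF gap to undercoverage):* Suppose that $\hat F\ge(1-\Lambda)F+\Lambda G-\xi$ with $\xi\ge0$ and $G\ge F$. Let $0\le g\le\tau$, and suppose that $G(t)\ge F(t)+g$ whenever $F(t)\in[\tau-g,\tau]$. Then
$$
F(\hat q_\tau)\le\tau-\Lambda g+2\xi .
$$

*Proof:* If $\xi\le\Lambda g$, choose $t$ with $F(t)=\tau-\Lambda g+\xi$. Then $\hat F(t)\ge F(t)+\Lambda g-\xi=\tau$, so $\hat q_\tau\le t$. If $\xi>\Lambda g$, the bound $\hat F\ge F-\xi$ gives $F(\hat q_\tau)\le\tau+\xi\le\tau-\Lambda g+2\xi$. ∎

*Lemma 5 (Error of a retained set):* Let a selection filter retain a set $\mathcal R$ of exactly $K_b$ clients, and put $\mathcal R_0=\mathcal R\cap\mathcal B$. Let $\eta$ be the largest absolute partial sum of the entries of $\bar{\mathbf v}_{\mathcal R}-\bar{\mathbf v}_{\mathcal R_0}$. Then $\eta\le2\epsilon$ and
$$
\mathbb E\|\hat F-F\|_\infty\le\mathbb E\eta+\frac{4\epsilon}H+\frac{C\,\Xi}{1-2\epsilon}.
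$$

*Proof:* Write $\hat F=(1-\Lambda)W+\Lambda G$, where $W$ and $G$ are the pooled CDFs of the retained benign and Byzantine clients. If $\Lambda=0$, take $G=W$. We have $\eta\le\Lambda\le B/K_b\le2\epsilon$.

Put $\xi_0=\|W-F\|_\infty$. For $t\in I_h$, let $G^+$ and $W^+$ be the masses that $G$ and $W$ give to $I_1\cup\dots\cup I_h$. Then
$$
G(t)\le G^+,\qquad \Lambda(G^+-W^+)\le\eta,\qquad W^+\le F(t)+2/H+\xi_0 .
$$
Hence $\hat F(t)-F(t)\le\eta+2\Lambda/H+\xi_0$. Using the first $h-1$ bins gives the same bound for $F(t)-\hat F(t)$.

Finally, $\mathcal R_0$ omits at most $B$ benign clients and has size at least $K-2B$. Equation (1) for the pooled benign sample and Lemma 3(a) give $\mathbb E\xi_0\le C\Xi/(1-2\epsilon)$. ∎

### B. The Minimax Error of Order-Blind Filters

*Theorem 1 (Lower bound):* Under A1–A3, for every $H$ and $\tau$, every order-blind selection filter satisfies
$$
\mathcal U_\tau\ge\frac{\tau(1-\tau)}8\,\epsilon\,\psi_H(BN)-13\,\Xi .
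$$
Every order-blind filter, with unrestricted weights, satisfies the same bound with $3\Xi'$ in place of $13\Xi$.

*Proof:* Choose $\mathcal S$ uniformly among the sets of size $B$. For each attack we specify a CDF $G$. Set $Z_k=\hat F_k-F$ for benign clients and $Z_k=\hat F_k-G$ for Byzantine clients. Then
$$
\hat F\ge(1-\Lambda)F+\Lambda G-\xi,\qquad \xi=\Big\|\sum_k\lambda_kZ_k\Big\|_\infty .\tag{2}
$$

*Rounding attack.* The interval $[\tau/2,(1+\tau)/2]$ contains the midpoint of a bin. We can therefore choose $F$ uniform on a subinterval of $[0,1]$ of length $1/2$ whose $\tau$-quantile is a bin midpoint. Let $G\ge F$ be the CDF of a rounded score, and put $g=\tau(1-\tau)/H$.

If $F(t)\in[\tau-g,\tau]$, then $t$ lies in the bin of that midpoint. Hence $G(t)=\min(1,\tau+1/H)\ge F(t)+g$.

Rounding does not change the histograms. Thus $\boldsymbol\lambda$ is independent of $\mathcal S$, and $\mathbb E\Lambda=\epsilon$. The hypotheses of Lemma 3 follow from (1), applied to each client and to the two pooled samples. Lemma 4 gives
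$$
\mathcal U_\tau\ge\tau(1-\tau)\,\epsilon/H-2\,\mathbb E\xi .\tag{3}
$$

*Sorting attack.* Let $H\ge2$. Let $G$ be the pooled Byzantine CDF, which is the CDF in Lemma 2 with $n=BN$. Put $g=\tau(1-\tau)V/2\le\tau/2$. For $t\in[\tau-g,\tau]$, we have $t(1-t)\ge\tau(1-\tau)/2$, so $G(t)\ge t+g$.

By Lemma 1, $\Lambda$ has the same law as when all $K$ histograms are IID. Hence $\mathbb E\Lambda=\epsilon$ and $\mathbb E\Lambda^2\le\epsilon$. The Cauchy–Schwarz inequality and Lemma 2 give
$$
\mathbb E[\Lambda V]\ge\epsilon\,\mathbb EV-\sqrt{\epsilon\operatorname{Var}V}
\ge\frac\epsilon4\min\Big(1,\sqrt{\frac H{BN}}\Big)-\frac1{\sqrt{2KN}} .
$$
Given the pooled histogram, each Byzantine batch is a sample without replacement from a population with CDF $G$. Moreover, $\sum_{k\in\mathcal S}Z_k=0$. The hypotheses of Lemma 3 therefore hold again, and Lemma 4 gives
$$
\mathcal U_\tau\ge\frac{\tau(1-\tau)}8\,\epsilon\min\Big(1,\sqrt{\frac H{BN}}\Big)-\frac1{\sqrt{KN}}-2\,\mathbb E\xi .\tag{4}
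$$

In both attacks, $\mathbb E\xi\le6\Xi$ for selection filters and $\mathbb E\xi\le\Xi'$ in general. Take the larger of (3) and (4). For $H=1$, (3) alone suffices. ∎

To match this bound, fix a norm $\|\cdot\|$ on $\mathbb R^H$ and retain a set $\mathcal R$ of size $K_b$ that minimizes
$$
D(\mathcal R)=\max_{\mathcal T\subseteq\mathcal R,\ |\mathcal T|\le B}\Big\|\sum_{k\in\mathcal T}(\mathbf v_k-\bar{\mathbf v}_{\mathcal R})\Big\| ,\tag{5}
$$
breaking ties by client indices.

*Theorem 2 (Matching filter):* Under A1–A3, the filter (5) with the $\ell_1$ norm is order-blind and satisfies
$$
\mathcal E\le\frac C{1-2\epsilon}\big(\epsilon\,\psi_H(BN)+\Xi\big).
$$
With the order-dependent norm $\|\mathbf x\|=2\max_h|x_1+\dots+x_h|$, it satisfies $\mathcal E\le\frac C{1-2\epsilon}(\epsilon/H+\Xi)$.

*Proof:* The $\ell_1$ norm is invariant under permutations, so the first filter is order-blind. For either norm, the partial sums of a zero-sum vector are at most half its norm in absolute value. Also,
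$$
\bar{\mathbf v}_{\mathcal R}-\bar{\mathbf v}_{\mathcal R_0}=\frac1{|\mathcal R_0|}\sum_{k\in\mathcal R\cap\mathcal S}(\mathbf v_k-\bar{\mathbf v}_{\mathcal R}).
$$
Since $D(\mathcal R)\le D(\mathcal B)$, it follows that $\eta\le D(\mathcal B)/(2(K-2B))$. Next,
$$
D(\mathcal B)\le\max_{\mathcal T\subseteq\mathcal B,\ |\mathcal T|\le B}\Big\|\sum_{k\in\mathcal T}(\mathbf v_k-\mathbf p)\Big\|+B\,\|\bar{\mathbf v}_{\mathcal B}-\mathbf p\| .\tag{6}
$$

Consider the $\ell_1$ norm. For fixed $\mathcal T$, the norm inside the maximum has mean at most $\sum_h\sqrt{Bp_h/N}\le\sqrt{BH/N}$. It depends on at most $BN$ scores, each of which changes it by at most $2/N$. It is therefore sub-Gaussian about its mean with variance proxy $B/N$ [19]. There are at most $(e/\epsilon)^B$ sets $\mathcal T$. The last term of (6) has mean at most $B\sqrt{H/(K_bN)}\le\sqrt{BH/N}$. Thus
$$
\mathbb ED(\mathcal B)\le2\sqrt{BH/N}+B\sqrt{2\log(e/\epsilon)/N}.
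$$
Lemma 5, including its bound $\eta\le2\epsilon$, proves the first claim.

For the second norm, (1) and Lemma 3(a) bound the mean of (6) by $CK\Xi$. Apply Lemma 5 again. ∎

*Corollary 1 (Cube-root law):* Assume A1–A3, fix $\tau$, and let $\epsilon\le0.4$. There is a constant $C_\tau$ such that, if
$$
N\ge C_\tau\max\{B^2\log^3(3/\epsilon),\ K^3/B^4\},
$$
then for every $H$,
$$
\inf\mathcal U_\tau\asymp\inf\mathcal E\asymp\epsilon\,\psi_H(BN),
$$
where the infima range over order-blind selection filters. If $N\ge C_\tau K^6\log^3(3K)/B^4$, the same holds over all order-blind filters. In either case, the minimum over $H$ has order $\epsilon(BN)^{-1/3}$ and is attained, up to constants, at $H=\lceil(BN)^{1/3}\rceil$.

*Proof:* The first condition gives $\Xi\le2C_\tau^{-1/6}\epsilon(BN)^{-1/3}$. The second implies the first and gives the same bound for $\Xi'$. Combine Theorems 1 and 2 with $\psi_H(BN)\ge(BN)^{-1/3}$. ∎

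*Remark 2 (The cost of ignoring order):* With $H\ge\sqrt N$, the second filter in Theorem 2 has error $O(\Xi)$ for $\epsilon\le0.4$. This is the rate known from [5] when there are many batches. For fixed $K$ and $B$, ignoring the bin order thus costs a factor of order $N^{1/6}$.

*Remark 3 (Raising the level):* The finite-sample correction of [1] raises $\tau$ by $O(1/N)$, which is of lower order. A larger increase can restore coverage under attack. By Lemma 3, it then causes overcoverage of the same order when all clients report honestly.

### C. Distance Scores and the Farthest-Neighbor Filter

The optimal filter (5) examines groups of clients. Scoring clients one at a time loses a further factor of order $B^{1/3}$.

*Theorem 3 (Distance-score filters):* Under A1–A3, for every $H$ and $\tau$, every distance-score filter satisfies
$$
\mathcal U_\tau\ge\frac{\tau(1-\tau)}8\,(1-2\epsilon)\,\epsilon\,\psi_H(N)-13\,\Xi .
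$$

*Proof:* Inequality (3) supplies the term $1/H$. For $H\ge2$, use the cloning attack. By Lemma 1, we may compute retention probabilities as if all attackers submitted the unsorted histogram $\mathbf v_0$.

The $K_b+1$ histograms indexed by $\mathcal B\cup\{0\}$ are IID. For each such index $k$, let $\tilde m_k$ be the value of $\Psi$ on the distances from $\mathbf v_k$ to the other $K_b$ histograms, padded with $B-1$ zeros. Every Byzantine score equals $\tilde m_0$. Every benign score satisfies $m_k\ge\tilde m_k$, because the padded zeros replace copies of $d(\mathbf v_k,\mathbf v_0)$.

Break ties with IID uniform labels $u_k$. Fix $j\in\mathcal S$ and set $u_0=u_j$. The $K_b+1$ pairs $(\tilde m_k,u_k)$ are exchangeable and almost surely distinct. With probability $1-B/(K_b+1)\ge1-2\epsilon$, at least $B$ benign pairs exceed $(\tilde m_0,u_0)$ in lexicographic order. In that event, client $j$ is retained. Therefore $\mathbb E\Lambda\ge\epsilon(1-2\epsilon)$.

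Since $\Lambda\le2\epsilon$, Lemma 2 with $n=N$ gives
$$
\mathbb E[\Lambda V]\ge\frac{\epsilon(1-2\epsilon)}4\min\big(1,\sqrt{H/N}\big)-\frac{2\epsilon}{\sqrt{2N}} .
$$
Let $G$ be the common Byzantine CDF, so that $Z_k=0$ for $k\in\mathcal S$ in (2). Lemma 3(c) and Lemma 4 with $g=\tau(1-\tau)V/2$ finish the proof. ∎

*Theorem 4 (Rate and breakdown of the farthest-neighbor filter):* Assume A1–A3.

(a) If $\epsilon<1/3$ and $N\ge\log^3K$, then
$$
\mathcal E\le\frac C{1-3\epsilon}\big(\epsilon\,\psi_H(N)+\Xi\big).
$$

(b) Let $1/3<\epsilon<1/2$ and $\rho=\frac{3\epsilon-1}{2(1-\epsilon)}$. Fix $K$ and $B$, let $F$ be uniform, and let $N\to\infty$ with any $H=H(N)\ge2$. There is an attack under which, in probability,
$$
F(\hat q_\tau)\to\max\Big\{0,\frac{\tau-\rho}{1-\rho}\Big\}<\tau .
$$
There is another under which $F(\hat q_\tau)\to\min\{1,\tau/(1-\rho)\}$.

*Proof:* See Appendix A.

*Corollary 2 (Optimality among distance scores):* Assume A1–A3, fix $\tau$, and let $\epsilon\le0.3$. If $N\ge C_\tau\max\{\log^3K,\ K^3/B^6\}$ for a sufficiently large $C_\tau$, the farthest-neighbor filter has
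$$
\mathcal U_\tau\asymp\mathcal E\asymp\epsilon\,\psi_H(N).
$$
No distance-score filter has a smaller order, and the minimum over $H$ has order $\epsilon N^{-1/3}$.

*Proof:* The condition makes $\Xi$ a small multiple of $\epsilon N^{-1/3}$. Apply Theorems 3 and 4(a). ∎

*Remark 4 (The single-cluster assumption):* The attack in Theorem 4(b) uses two separated Byzantine clusters, so it does not contradict [3, Thm. 3]. Theorem 4 shows that a cluster assumption is unnecessary for consistency below one third, and that the filter is inconsistent without it above one third. At $\epsilon=0.4$, a fraction used in one experiment of [3], we have $\rho=1/6$. A 90% target can then be driven to 88%, or the threshold can be driven to the top of the score range.

### D. Arbitrary Equivariant Aggregators

One might try to avoid Theorem 1 by combining the histograms nonlinearly. An *equivariant aggregator* is a possibly randomized map from the histograms to $\hat{\mathbf p}\in\Delta^H$ such that permuting the input bins permutes the law of the output in the same way. It calibrates with the piecewise-linear CDF $\hat F$ whose bin masses are $\hat{\mathbf p}$. Examples include the geometric median and the normalized coordinate-wise median or trimmed mean.

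*Theorem 5 (Lower bound without a remainder):* Assume A1–A3 and put $\ell=\log(KN)$. For every equivariant aggregator, and for every order-blind filter, there are a law $F$ and an attack such that
$$
\int_0^1\big(\tau-\mathbb E\,F(\hat q_\tau)\big)\,d\tau\ \ge\ c\,\epsilon\max\Big\{\frac1H,\ \frac1{\sqrt{BN\ell/H}+\ell}\Big\}.\tag{7}
$$
The same aggregator or filter is used at all levels. If $BN\ge\ell^2$, the right-hand side is at least $\frac c2\,\epsilon\,(BN\ell)^{-1/3}$ for every $H$.

*Proof:* See Appendix B.

In particular, the marginal undercoverage is at least the right-hand side of (7) at some fixed level. Theorem 2 holds uniformly over levels. In the regime of Corollary 1, the cube-root bound of Theorem 5 is therefore sharp for order-blind filters up to the factor $\ell^{1/3}$.

## V. Conclusion and Future Work

For a common benign law and large local samples, order-blind filtering has a cube-root coverage limit, even with perfect training and the best number of bins. The filter of PRISM-FCP is rate-optimal among distance scores when the Byzantine fraction is bounded below one third, and it is inconsistent above one third. Comparing cumulative histograms in (5) restores the square-root rate.

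These results concern rates. We have not optimized the constants, and the bounds do not give numerical predictions at the sample sizes used in [3]. The filter (5) requires a search over subsets and serves only to show tightness. We leave open the farthest-neighbor filter at $\epsilon=1/3$, upper bounds for heterogeneous benign clients, and whether Theorem 5 holds at each prescribed level without the logarithm.

## Appendix A: Proof of Theorem 4

*Part (a).* Put $r=\max_{k\in\mathcal B}\|\mathbf v_k-\mathbf p\|_2$ and $d_{kl}=\|\mathbf v_k-\mathbf v_l\|_2$. We first show that a Byzantine client $j$ is discarded whenever
$$
s:=\|\mathbf v_j-\mathbf p\|_2>\frac{3r}{1-3\epsilon}.
$$
Fix a benign client $k$, and let $\mathcal T$ be its $K_b-1$ farthest neighbors. Bound $m_j$ from below by summing the distances from $j$ to $\mathcal T$, after replacing $j$ by $k$ if $j\in\mathcal T$. The terms contribute to $m_j-m_k$ as follows.

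- The replacement, if it occurs, contributes zero.
- At least $K-2B-1$ members $l$ of $\mathcal T$ are benign. Each contributes $d_{jl}-d_{kl}\ge s-3r>0$.
- At most $B-1$ members are Byzantine and different from $j$. Each contributes at least $-d_{jk}\ge-(s+r)$.

Therefore
$$
m_j-m_k\ge(K-2B-1)(s-3r)-(B-1)(s+r)\ge(K-3B)s-3Kr>0 .
$$
Client $j$ outranks every benign client and is discarded.

Every retained histogram thus lies within $3r/(1-3\epsilon)$ of $\mathbf p$. The partial sums of a zero-sum vector $\mathbf x$ are at most $\frac12\sqrt H\|\mathbf x\|_2$ in absolute value. Since $\Lambda\le2\epsilon$, we obtain
$$
\eta\le\min\Big\{2\epsilon,\ \frac{4\epsilon\sqrt H\,r}{1-3\epsilon}\Big\}.\tag{8}
$$

To bound $r$, we use Bousquet's inequality [18]. Let $Y=\sup_f\sum_{i=1}^Nf(X_i)$, where the $X_i$ are IID and $f$ ranges over a countable class of centered functions with $|f|\le1$ and variance at most $\sigma^2$. Then, with probability at least $1-e^{-x}$,
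$$
Y\le\mathbb EY+\sqrt{2x(N\sigma^2+2\,\mathbb EY)}+x/3 .
$$
Take the functions that equal $(u_h-\mathbf u^\intercal\mathbf p)/2$ on $I_h$, for $\mathbf u$ in a countable dense subset of the Euclidean unit ball. Then $Y=N\|\mathbf v_k-\mathbf p\|_2/2$, $\mathbb EY\le\sqrt N/2$, and $\sigma^2\le1/(2H)$. Consequently, with probability at least $1-e^{-x}$,
$$
\|\mathbf v_k-\mathbf p\|_2\le\frac2{\sqrt N}+2\sqrt{\frac x{HN}}+\frac{3x}N .
$$
A union bound and integration give
$$
\mathbb Er\le C\Big(\frac1{\sqrt N}+\sqrt{\frac{\log K}{HN}}+\frac{\log K}N\Big).
$$
For $N\ge\log^3K$, this yields $\sqrt H\,\mathbb Er\le C(\sqrt{H/N}+N^{-1/3})$. By (8), $\mathbb E\eta\le C\epsilon\,\psi_H(N)/(1-3\epsilon)$. Lemma 5 proves (a).

*Part (b).* Split the attackers into $K-2B$ *decoys* and $b=3B-K$ *insiders*. Both numbers are positive, and $K_b\ge3$. The decoys submit only zeros. Each insider score is independently zero with probability $1/2$ and uniform otherwise.

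The expected histograms of benign clients, insiders, and decoys are $\mathbf p$, $(\mathbf p+\mathbf e_1)/2$, and $\mathbf e_1$, where $\mathbf e_1$ is the first unit vector. Let $L=\|\mathbf e_1-\mathbf p\|_2\ge1/\sqrt2$. If all histograms equal their expectations, the scores are
$$
m_{\rm insider}=\frac{(K_b-1)L}2,\qquad
m_{\rm benign}=(K-2B)L+\frac{bL}2=\frac{K_bL}2,\qquad
m_{\rm decoy}=(K_b-1)L .
$$
They increase in this order, with gaps of at least $L/2$.

For every $H$, each histogram has mean squared Euclidean deviation at most $1/N$ from its expectation. Moving every histogram by at most $\delta$ changes each score by at most $2K\delta$. The ordering therefore persists with probability tending to one.

On this event, the filter discards all decoys and $b$ benign clients, and it retains all insiders. Since $b/(2K_b)=\rho$, the CDF $\hat F(t)$ converges uniformly in probability to $\rho+(1-\rho)t$. This gives the first limit. Replacing the zero scores by ones gives the limit $(1-\rho)t$ on $[0,1)$, and hence the second claim. ∎

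## Appendix B: Proof of Theorem 5

For an order-blind filter, put $\hat{\mathbf p}=\sum_k\lambda_k\mathbf v_k$, which is equivariant. In both settings, $\hat q_\tau$ is the quantile function of $\hat F$. The left-hand side of (7) therefore equals $\frac12-\mathbb E\int F\,d\hat F$.

*Step 1: The term $1/H$.* If the histograms are IID with equiprobable bins, equivariance gives $\mathbb E\hat p_h=1/H$.

For an aggregator, let $F$ have density 2 on the right half of every bin, and let all clients report honestly. The average of $F$ over $I_h$ is $(h-3/4)/H$. Hence $\mathbb E\int F\,d\hat F=\frac12-\frac1{4H}$.

For a filter, take $F$ uniform and use the rounding attack with a uniformly random $\mathcal S$. Given the histograms, the benign scores are uniform within their bins. Hence $\mathbb E\int F\,d\hat F=\frac12-\frac\epsilon{2H}$.

This also settles $H=1$. In the remaining steps, $H\ge2$.

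*Step 2: A fingerprinting identity.* We first treat the bins as labels and choose their order later. Let $J=\lfloor H/2\rfloor$, and let $\theta_1,\dots,\theta_J$ be independent and uniform on $[0,1]$. Set
$$
p_i=2\theta_i/H,\qquad p_{J+i}=2(1-\theta_i)/H .
$$
If $H$ is odd, give the last label mass $1/H$. All $K$ clients draw $N$ labels from $\mathbf p$. Let $X$ denote their histograms and $\hat{\mathbf p}$ the output on $X$. Choose $\mathcal S$ uniformly and independently.

Let $T_i$ count the draws of label $i$, and let $n_i$ count the draws in the pair $\{i,J+i\}$. Let $T_i^{\mathcal S}$ and $n_i^{\mathcal S}$ be the corresponding counts within $\mathcal S$. Define
$$
z_i=T_i-n_i\theta_i+1-2\theta_i,\qquad
f_i=T_i^{\mathcal S}-n_i^{\mathcal S}\theta_i+\epsilon(1-2\theta_i).
$$
Given $X$, the variable $\theta_i$ has the law $\mathrm{Beta}(T_i+1,n_i-T_i+1)$, with mean $(T_i+1)/(n_i+2)$. Hence $\mathbb E[z_i\mid X]=0$, and so $\mathbb E[\hat p_iz_i]=0$. On the other hand, $\mathbb E[z_i\mid\boldsymbol\theta]=1-2\theta_i$, so $\mathbb E[p_iz_i]=-1/(3H)$. Averaging over $\mathcal S$ gives $\mathbb E[f_i\mid X,\boldsymbol\theta,\hat{\mathbf p}]=\epsilon z_i$. Therefore
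$$
\mathbb E\sum_{i\le J}(\hat p_i-p_i)f_i=\frac{\epsilon J}{3H}\ge\frac\epsilon9 .\tag{9}
$$

*Step 3: Truncation.* Put $\Gamma=C(\sqrt{BN\ell/H}+\ell)$, where $\ell\ge\log3>1$. For a sufficiently large $C$, we claim that
$$
\mathbb P\big(\max_i|f_i|>\Gamma\big)\le\frac1{72KN}.\tag{10}
$$
Given $\boldsymbol\theta$, the variable $T_i^{\mathcal S}-n_i^{\mathcal S}\theta_i$ is a sum of $BN$ independent centered terms. Each is bounded by 1 and has variance at most $1/(2H)$. By Bernstein's inequality [19], the absolute value of the sum exceeds $\sqrt{BNx/H}+x$ with probability at most $2e^{-x}$.

If $H\le72(KN)^3$, a union bound with $x$ a constant multiple of $\ell$ proves (10). If $H$ is larger, the probability that some pair receives two Byzantine draws is at most $(BN)^2/H\le1/(72KN)$. Outside that event, all $|f_i|\le2$. This proves the claim.

Let $\phi_i$ be $f_i/\Gamma$ clipped to $[-1,1]$, and set $\phi_h=0$ for $h>J$. We have $|f_i|\le2BN$ and $\|\hat{\mathbf p}-\mathbf p\|_1\le2$. By (10), clipping changes (9) by at most $4BN/(72KN)=\epsilon/18$. Thus
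$$
\mathbb E\sum_h(\hat p_h-p_h)\phi_h\ge\frac\epsilon{18\,\Gamma}.\tag{11}
$$

*Step 4: Ordering the labels.* Put each label $h$ in a set $A$ independently, with probability $(1+\phi_h)/2$. List the labels of $A$ in uniformly random order, followed by the other labels in uniformly random order. Assign them to $I_1,\dots,I_H$ in this order.

Let $F$ be the piecewise-linear CDF with the resulting bin masses. Its density is at most 2. Place benign scores uniformly within their bins and Byzantine scores at the left edges.

The order depends only on $\boldsymbol\theta$, $\mathcal S$, the Byzantine draws, and fresh randomness. Conditional on these, the benign scores are IID from $F$ and the Byzantine reports are fixed. Each realization is therefore an instance satisfying A1–A3. By equivariance, the output on that instance may be taken to be $\hat{\mathbf p}$, relabeled. For a filter, the weights may likewise be generated from $X$ alone.

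Let $c_h$ be $p_h/2$ plus the $\mathbf p$-mass of the labels preceding $h$. Then $\sum_hp_hc_h=1/2$. For an aggregator, $\int F\,d\hat F=\sum_h\hat p_hc_h$. For a filter, the mean of $\int F\,d\hat F$ over the within-bin positions is at most this sum.

Write $p(A)=\sum_{h\in A}p_h$. Averaging over the two random orders gives $c_h$ the mean $p(A)/2$ for $h\in A$ and $p(A)/2+1/2$ for $h\notin A$. Since $\hat{\mathbf p}-\mathbf p$ sums to zero, (11) gives
$$
\frac12-\mathbb E\int F\,d\hat F
\ \ge\ \frac12\,\mathbb E\sum_{h\in A}(\hat p_h-p_h)
=\frac14\,\mathbb E\sum_h(\hat p_h-p_h)\phi_h
\ \ge\ \frac\epsilon{72\,\Gamma}.
$$
Some fixed instance attains at least this average. Together with Step 1, this proves (7).

Finally, suppose that $BN\ge\ell^2$. If $H\le(BN\ell)^{1/3}$, use the first term in (7). Otherwise, both $\sqrt{BN\ell/H}$ and $\ell$ are at most $(BN\ell)^{1/3}$, and the second term gives the claim. ∎

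## References

[1] C. Lu, Y. Yu, S. P. Karimireddy, M. I. Jordan, and R. Raskar, "Federated conformal predictors for distributed uncertainty quantification," in *Proc. ICML*, 2023.

[2] M. Kang, Z. Lin, J. Sun, C. Xiao, and B. Li, "Certifiably Byzantine-robust federated conformal prediction," in *Proc. ICML*, 2024.

[3] E. Lari, R. Arablouei, and S. Werner, "Communication-efficient Byzantine-robust federated conformal prediction via partial sharing," arXiv:2602.18396, 2026.

[4] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," in *Proc. ITCS*, 2018.

[5] A. Jain and A. Orlitsky, "A general method for robust learning from batches," in *Proc. NeurIPS*, 2020.

[6] P. Dubey, A. Guha, and X. Huo, "Byzantine-robust federated RAG via aligned calibration and fixed-membership conformal prediction," arXiv:2609.33037, 2026.

[7] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer, "Machine learning with adversaries: Byzantine tolerant gradient descent," in *Proc. NeurIPS*, 2017.

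[8] E. M. El Mhamdi, R. Guerraoui, and S. Rouault, "The hidden vulnerability of distributed learning in Byzantium," in *Proc. ICML*, 2018.

[9] G. Bareilles, W. Bouaziz, J. Fageot, and E.-M. El-Mhamdi, "Byzantine machine learning: MultiKrum and an optimal notion of robustness," arXiv:2602.03899, 2026.

[10] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *Proc. ICML*, 2021.

[11] A. Y. Ng, "Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance," in *Proc. ICML*, 2004.

[12] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. ITCS*, 2018.

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *Proc. FOCS*, 2015.

[14] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," in *Proc. SODA*, 2017.

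[15] D. Berend and A. Kontorovich, "A sharp estimate of the binomial mean absolute deviation with applications," *Statist. Probab. Lett.*, vol. 83, pp. 1254–1259, 2013.

[16] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, pp. 1269–1283, 1990.

[17] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[18] O. Bousquet, "A Bennett concentration inequality and its application to suprema of empirical processes," *C. R. Math. Acad. Sci. Paris*, vol. 334, pp. 495–500, 2002.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
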